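# Escaping Saddle Points Efficiently with Gradient Directions or Comparisons Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perturbed accelerated gradient methods reach an $\epsilon$-second-order stationary point in $\widetilde O(\epsilon^{-7/4})$ iterations, using gradients and function values. This paper shows that the direction of the gradient is enough. Under the same assumptions, our first algorithm needs $O(\epsilon^{-7/4}\log d)$ normalized gradients and sees no gradient norm or function value. A second algorithm needs $\widetilde O(d+d^{1/3}\epsilon^{-3/2})$. Consequently, $\widetilde O(\min\{d\epsilon^{-7/4},\,d^2+d^{4/3}\epsilon^{-3/2}\})$ pairwise comparisons of function values suffice, improving the previous bounds $\widetilde O(d^{3/2}\epsilon^{-5/2})$ and $\widetilde O(d^2\epsilon^{-3/2})$. The guarantees extend to increasing transformations of smooth functions, which may have degenerate saddle points. We also show that losing the norm has a price: returning a single point with failure probability $\delta$ can cost an extra factor $\delta^{-1/2}$.

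## 1. Introduction

Normalized gradient descent minimizes $f:\mathbb R^d\to\mathbb R$ by taking steps of fixed length along $-\nabla f/\|\nabla f\|$. Like gradient descent (GD), it visits a point with $\|\nabla f\|\le\epsilon$ within $O(\epsilon^{-2})$ steps. It is also unaffected when gradients are clipped or rescaled, and it can be run when one can only tell which of two points is better.

In non-convex problems, a point with a small gradient may be a saddle point. The fastest methods for leaving saddle points use momentum or gradient differences, and both depend on the lengths of gradients. This paper asks whether that information is needed.

**Escape with gradients:** Jin et al. (2017, 2018) showed that perturbed GD and its accelerated version find second-order stationary points in $O(\epsilon^{-2}\log^4(d/\epsilon))$ and $O(\epsilon^{-7/4}\log^6(d/\epsilon))$ iterations. Guo, Han, Tajrobehkar and Tang (2020) obtained the same bounds for PGDOT and PAGDOT, whose perturbations are adapted to occupation times. The rate $\widetilde O(\epsilon^{-7/4}\log d)$ is attained by Agarwal et al. (2017), Carmon et al. (2018) and Zhang and Li (2021), and the exponent $7/4$ is optimal in high dimension (Zhou, 2026; Zhang et al., 2026). For first-order stationary points, Adil et al. (2025) proved the bound $\widetilde O(d+d^{1/3}\epsilon^{-3/2})$. All these methods use gradient magnitudes.

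**Escape with directions or comparisons:** Levy (2016) analyzed noisy normalized GD near saddle points, with polynomial dependence on $d$. Zhang and Li (2024) estimated a gradient direction from $\widetilde O(d)$ comparisons. They reached first-order stationary points with $\widetilde O(d\epsilon^{-2})$ comparisons and second-order ones with $\widetilde O(d^{3/2}\epsilon^{-5/2})$. The closest work is by Wang et al. (2026), who estimate a whole normalized Hessian at each step of a trust-region method and use $\widetilde O(d^2\epsilon^{-3/2})$ comparisons.

**Our idea.** Let $G=\|\nabla f\|$, $n=\nabla f/G$ and $H=\nabla^2f$. The Jacobian of the direction field is $(I-nn^\top)H/G$. By symmetry of $H$, it determines the quadratic model of $f$ except for two numbers: the scale $G$ and the entry $n^\top Hn$. Neither can be read off locally. For instance, $x$ and $x^3$ have the same direction field away from the origin.

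The scale is not needed, because a trust-region step of fixed radius does not depend on it. The method of Wang et al. rests on this fact as well.

For the missing entry, we search along $-n$ for a reversal of the direction. If there is one, its location gives the entry in units of $G$. If there is none, we insert a default value, and the step along $-n$ then decreases $f$ in proportion to the error of that default. So either the model is accurate, or its error is paid for by descent. The algorithm never learns which case holds, and it tosses a coin between the two steps.

**Our results.** We turn this observation into perturbed direction descent (PDD) and a lazy version (LPDD), both of the following form.

> **Algorithm 1 (Meta Algorithm).** Repeat:
> 1. Perturb the iterate, and search along the negative gradient direction to complete the quadratic model.
> 2. Solve the model in a Krylov subspace, and record a point with small model gradient.
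> 3. Choose the gradient step or the model step at random. Take it if the direction at its endpoint confirms descent.

| Method | Information | Queries |
|---|---|---|
| PAGDOT (Guo et al.) | values, gradients | $O(\epsilon^{-7/4}\log^6(d/\epsilon))$ |
| **Theorem 3.2** | directions | $O(\epsilon^{-7/4}\log d)$ |
| **Theorem 3.3** | directions | $\widetilde O(d+d^{1/3}\epsilon^{-3/2})$ |
| Zhang and Li (2024) | comparisons | $\widetilde O(d^{3/2}\epsilon^{-5/2})$ |
| Wang et al. (2026) | comparisons | $\widetilde O(d^2\epsilon^{-3/2})$ |
| **Theorem 3.4** | comparisons | $\widetilde O(\min\{d\epsilon^{-7/4},\,d^2+d^{4/3}\epsilon^{-3/2}\})$ |

Several tools are borrowed. The analysis of Lanczos from a random start goes back to Kuczyński and Woźniakowski (1992). Krylov methods for trust regions are studied by Gould et al. (1999) and Carmon and Duchi (2018). Reusing an old Hessian follows Doikov et al. (2023), and using it as a preconditioner to gain the exponent $1/3$ is due to Adil et al.

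**Notations:** We write $\|\cdot\|$ for the Euclidean and spectral norms, $f^\star=\inf f$, and $|A|=(A^2)^{1/2}$ for symmetric $A$. The letters $c,C$ denote positive absolute constants, and $\widetilde O$ hides logarithms. From Section 2 on, $O(\cdot)$ hides only absolute constants.

Section 2 fixes the setting, Section 3 states the results, Section 4 gives examples, and Section 5 lists open questions. The proofs are in the appendices.

## 2. Background and Existing Results

### 2.1 Results with Gradients

Let $\mathcal F(\ell,\rho,\Delta)$ be the class of functions with $\ell$-Lipschitz gradient, $\rho$-Lipschitz Hessian and $f(x_0)-f^\star\le\Delta$.

**Definition 2.1.** A point $x$ is an $\epsilon$-second-order stationary point ($\epsilon$-SOSP) if $\|\nabla f(x)\|\le\epsilon$ and $\lambda_{\min}(\nabla^2f(x))\ge-\sqrt{\rho\epsilon}$.

We always assume $\epsilon\le\ell^2/\rho$, and we put
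$$\kappa=\frac{\ell}{\sqrt{\rho\epsilon}},\qquad N=\max\Big\{1,\frac{\Delta\sqrt\rho}{\epsilon^{3/2}}\Big\},\qquad \chi=\log(2d\kappa N).$$
Thus $\kappa\ge1$, and $N\sqrt\kappa=\Delta\ell^{1/2}\rho^{1/4}\epsilon^{-7/4}$ when $N>1$. The following is the faster of the two convergence guarantees of Guo et al.

**Theorem 2.2** (Guo et al., 2020, Theorem 3.3). *For $f\in\mathcal F(\ell,\rho,\Delta)$, with probability $1-\delta$, PAGDOT visits an $\epsilon$-SOSP within $O\big(N\sqrt\kappa\,\log^6\frac{d\ell\Delta}{\rho\epsilon\delta}\big)$ iterations.*

**Theorem 2.3** (Zhang et al., 2026, Theorem 3.1). *Let $\kappa,N\ge C$. In some dimension, every randomized algorithm that returns a point with $\|\nabla f\|\le\epsilon$ with probability at least $2/3$ on each $f\in\mathcal F(\ell,\rho,\Delta)$ needs $cN\sqrt\kappa$ queries to $(f,\nabla f)$.*

### 2.2 Directions and Comparisons

**Definition 2.4.** An $\eta$-accurate *direction oracle* returns a unit vector $\mathrm{Dir}(x)$ such that
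$$\Big\|\mathrm{Dir}(x)-\frac{\nabla f(x)}{\|\nabla f(x)\|}\Big\|\le\eta\quad\text{whenever }\|\nabla f(x)\|\ge\eta.$$
Its answers are otherwise arbitrary and may depend on the past. A *comparison oracle*, given $x$ and $y$, returns a true statement among "$f(x)\le f(y)$" and "$f(x)\ge f(y)$".

Exact normalized gradients are $\eta$-accurate for every $\eta>0$. We count queries, not arithmetic operations.

## 3. Main Results

We replace $f$ by $\sqrt\rho\,\epsilon^{-3/2}f(\sqrt{\epsilon/\rho}\;\cdot)$, which only changes the unit of length in the queries. From now on $\rho=\epsilon=1$, $\ell=\kappa$ and $f(x_0)-f^\star\le N$. For a run of $T$ rounds, set
$$R=10^{-5},\quad r=\frac{R^3}{\kappa d},\quad \gamma=r^2,\quad \zeta=\frac{R}{2000\kappa d^2},\quad h=\frac{\gamma\zeta}{14\kappa^2},$$
$$\nu=h^2,\qquad \Gamma=\sqrt{2\kappa(N+T)}+\kappa,\qquad \eta=\frac{\nu}{\Gamma+2}.$$
The constants are not optimized. Appendix C shows that $\|\nabla f\|\le\Gamma$ at every queried point. At such points an $\eta$-accurate oracle satisfies
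$$\big\|\nabla f(x)-\|\nabla f(x)\|\,\mathrm{Dir}(x)\big\|\le\nu.\tag{1}$$

A *perturbation* is a vector $\xi$ with coordinates $\pm(r/\sqrt d)U_i$. The signs are chosen first, by any rule based on the past, and the $U_i$ are then drawn independently from $\mathrm{Unif}(0,1)$. This includes the occupation-time rule of Guo et al. Our bounds do not depend on the rule.

### 3.1 Recovering the Quadratic Model up to Scale

> **Algorithm 2: Probe$(x)$.**
> 1. Draw a perturbation $\xi$. Set $x'=x+\xi$, $n=\mathrm{Dir}(x')$ and $P=I-nn^\top$.
> 2. Call $t>0$ *descending* if $\langle\mathrm{Dir}(x'-tn),n\rangle\ge0$, and declare $0$ descending. If $R$ is descending, set $\alpha=R$. Otherwise bisect $[0,R]$, keeping the left endpoint descending and the right endpoint not, until the length is at most $\gamma R/(16\kappa^2)$. Let $\alpha$ be the right endpoint.
> 3. For unit $v$, define
> $$J(v)=\frac{P\,\mathrm{Dir}(x'+hv)}h,\qquad \mathcal A(v)=J(v)+\Big(\langle J(n),v\rangle+\frac{\langle n,v\rangle}\alpha\Big)n,$$
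> and extend $\mathcal A$ by positive homogeneity.

A probe costs $O(\log(2\kappa d))$ queries, and each evaluation of $\mathcal A$ costs one more. The analysis uses the following quantities, which the algorithm does not know:
$$G=\|\nabla f(x')\|,\qquad H=\nabla^2f(x'),\qquad e=\frac G\alpha-n^\top Hn,$$
$$B=H+e\,nn^\top,\qquad D(z)=\langle Gn+Hz,z\rangle.$$
Here $D(z)$ is the slope of the quadratic model at the end of the step $z$.

**Theorem 3.1.** *Assume (1) at the queried points, and $G\ge\gamma$. Then:*

*(i) $\|G\mathcal A(v)-Bv\|\le\zeta\|v\|$ for all $v$.*

*(ii) Either $|e|\le R$, or $e>R$ and $D(-Rn)=-eR^2$.*

The proof is in Appendix A.

### 3.2 Perturbed Direction Descent

The *Lanczos space* of order $k$ of a map, started from $b$, is the span of vectors $v_1,\dots,v_k$ built as follows. We take $v_1=b/\|b\|$, and $v_{j+1}$ is the normalized component of the image of $v_j$ orthogonal to $v_1,\dots,v_j$. We stop early if this component vanishes.

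The operation $\mathrm{Move}(z)$ replaces the iterate $x$ by $x+z$ if $\langle\mathrm{Dir}(x+z),z\rangle\le0$, and otherwise does nothing. A round takes a list $\mathcal L$ of pairs $(M,\sigma)$, each consisting of a preconditioner $M\succeq I$ and a shift $\sigma$.

> **Algorithm 3: Round$(\mathcal L,k)$ at the iterate $x$.**
> 1. Run Probe$(x)$, then draw a second perturbation $\xi'$.
> 2. For each $(M,\sigma)\in\mathcal L$, compute the Lanczos spaces of order $k$ of
> $$v\mapsto M^{-1/2}\big(\mathcal A(M^{-1/2}v)+\sigma M^{-1/2}v\big)$$
> started from $M^{-1/2}n$ and from $\xi'$, and multiply them by $M^{-1/2}$. Let $V$ be the sum of all these spaces.
> 3. Evaluate $\mathcal A$ on an orthonormal basis of $V$, and let $A_V$ be the linear extension. Over the ball of radius $R$ in $V$, let $z_1$ minimize $\langle n+A_Vz,z\rangle$ and let $y$ minimize $\|n+A_Vy\|$. **Record** $x+y$.
> 4. Choose $z$ from the *candidates* $z_0=-Rn$ and $z_1$ by a fair coin, and run $\mathrm{Move}(z)$.

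PDD starts at $x_0$ and runs $T=\lceil C(N+\log(1/\delta))\rceil$ rounds with $\mathcal L=\{(I,0)\}$ and $k=\lceil C\sqrt\kappa\log 2d\rceil$.

**Theorem 3.2.** *Let $f\in\mathcal F(\ell,\rho,\Delta)$ and $\delta\in(0,1)$. PDD makes*
$$O\big((N+\log(1/\delta))\sqrt\kappa\,\log 2d\big)$$
*queries to an $\eta$-accurate direction oracle and has no other access to $f$. With probability at least $1-\delta$, at least a fifth of its records are $\epsilon$-SOSPs. A uniformly chosen record is an $\epsilon$-SOSP with probability at least $9/10$.*

This gives the conclusion of Theorem 2.2 from a weaker oracle and with fewer logarithms. For constant $\delta$, it matches Theorem 2.3 apart from the factor $\log 2d$.

### 3.3 Lazy Perturbed Direction Descent

Let $m=\lceil d^{2/3}\rceil$ and $T=m\lceil CN/m\rceil$. Let $\mathcal D$ be the set of powers of two in $[\gamma/(8m\Gamma),\,2\Gamma/\gamma]$, which has $O(\chi)$ elements.

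> **Algorithm 4: LPDD.** Starting at $x_0$, repeat the following *epoch* $T/m$ times.
> 1. Run Probe$(x)$. Evaluate $\mathcal A$ on the coordinate vectors, and let $\bar A$ be the symmetric part of the resulting matrix. Run $\mathrm{Move}(-Rn)$.
> 2. Run $m$ rounds with $k=\lceil C\sqrt m\,\chi\rceil$ and
> $$\mathcal L=\{(I+s|\bar A|,\sigma):s\in\mathcal D\cup\{0\},\ \sigma\in\mathcal D\}.$$

The proportionality in Theorem 3.1(ii) matters here. If the missing entry is wrong enough to spoil the preconditioner, the first move pays for the whole epoch.

**Theorem 3.3.** *For $f\in\mathcal F(\ell,\rho,\Delta)$, LPDD makes $O\big((d+d^{1/3}N)\chi^3\big)$ queries to an $\eta$-accurate direction oracle. A uniformly chosen record is an $\epsilon$-SOSP with probability at least $9/10$.*

Theorems 3.2 and 3.3 are proved in Appendices B and C.

### 3.4 Comparisons and the Price of Confidence

**Theorem 3.4.** *For $f\in\mathcal F(\ell,\rho,\Delta)$, one can return an $\epsilon$-SOSP with probability at least $9/10$ using*
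$$O\big(\min\{dN\sqrt\kappa\,\chi^2,\ (d^2+d^{4/3}N)\chi^4\}\big)$$
*comparisons. The comparisons may be those of $\varphi\circ f$ for any unknown strictly increasing $\varphi$.*

Repeating $O(\log(1/\delta))$ times gives a list that contains an $\epsilon$-SOSP with probability $1-\delta$. Returning one correct point with that confidence is more expensive.

**Theorem 3.5.** *Let $\Delta\ge\ell^3/\rho^2$ and $C/\kappa\le\delta\le1/6$. Consider algorithms that use exact directions and comparisons, and that return a point with $\|\nabla f\|\le\epsilon$ with probability at least $1-\delta$ on each $f\in\mathcal F(\ell,\rho,\Delta)$. In some dimension, every such algorithm needs $cN\sqrt{\kappa/\delta}$ queries.*

With full gradients, $O(N\sqrt\kappa)$ queries solve this task deterministically (Li and Lin, 2022). Theorems 3.4 and 3.5 are proved in Appendices D and E.

## 4. Examples

These examples are analytical, and we report no experiments.

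**Example 1.** The first test function of Guo et al. is $F(x)=\tilde f(\|x\|^2/d)$, where $\tilde f$ is a strictly increasing staircase of cubics. Each flat point of $\tilde f$ away from zero gives a sphere on which $\nabla F$ and $\nabla^2F$ vanish. These degenerate saddle points are exact SOSPs of $F$, so a guarantee like Theorem 2.2 allows an algorithm to stay there. Since $F$ is a strictly increasing function of $f=\|x\|^2/2$, Theorem 3.4 applies with this $f$. With probability $9/10$, it returns a point within distance $\epsilon$ of the global minimizer.

**Example 2.** Suppose that each gradient is multiplied by an unknown positive factor, which may be chosen adversarially. This happens under norm clipping. It also happens when we optimize $e^f$, whose derivatives need not be Lipschitz. Theorems 3.2 and 3.3 still produce $\epsilon$-SOSPs of $f$ at the stated cost.

## 5. Conclusion

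Gradient directions suffice to escape saddle points at the accelerated rate, and comparisons suffice at $\widetilde O(d)$ times that cost. We have not proved a matching lower bound for comparisons. The exact dependence on $\delta$ for returning a single point is also open, as is the question of whether a single-loop method can attain Theorem 3.2.

## Appendix A. Proof of Theorem 3.1

**(i)** Let $\|v\|=1$ and $G_+=\|\nabla f(x'+hv)\|$. Then $|G_+-G|\le\kappa h\le\gamma/2$. By (1) and Taylor's formula,
$$\|G_+\mathrm{Dir}(x'+hv)-Gn-hHv\|\le2\nu+h^2/2.$$
Applying $P/h$ gives $\|G_+J(v)-PHv\|\le3h$. Since $G_+\ge\gamma/2$, it follows that $\|J(v)\|\le4\kappa/\gamma$. Hence
$$\|GJ(v)-PHv\|\le3h+4\kappa^2h/\gamma\le\zeta/2.$$
The matrix $B$ is symmetric, with $PB=PH$ and $n^\top Bn=G/\alpha$. Therefore
$$Bv=PHv+\big(\langle PHn,v\rangle+(G/\alpha)\langle n,v\rangle\big)n.$$
The preceding estimate, applied to $v$ and to $n$, proves (i).

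**(ii)** The function $\psi(t)=\langle\nabla f(x'-tn),n\rangle$ is $\kappa$-Lipschitz. By (1), $|\psi(0)-G|\le\nu$, and $\psi\ge-\nu$ at descending points, while $\psi\le\nu$ at the other tested points. Since $\alpha e=G-\alpha n^\top Hn$, Taylor's formula gives
$$|\psi(\alpha)-\alpha e|\le\alpha^2/2+\nu.\tag{2}$$

If $R$ is descending, then $\alpha=R$, and (2) gives $e\ge-R/2-2\nu/R\ge-R$. Moreover, $D(-Rn)=-GR+R^2n^\top Hn=-eR^2$.

Otherwise the bisection gives $|\psi(\alpha)|\le\nu+\gamma R/(16\kappa)$. Also $\kappa\alpha\ge\psi(0)-\psi(\alpha)\ge G-2\nu\ge\gamma/2$. By (2) and $\nu\le\gamma R/(32\kappa)$,
$$|e|\le\frac R2+\frac{2\kappa}\gamma\Big(2\nu+\frac{\gamma R}{16\kappa}\Big)\le R.\qquad\square$$

## Appendix B. Lanczos Spaces with Inexact Products

A unit vector $u$ has a coordinate of size at least $d^{-1/2}$. Conditioning on the signs and on the other coordinates of a perturbation $\xi$ gives
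$$\mathbb P(|\langle u,\xi\rangle-t|\le s)\le2sd/r\qquad(t\in\mathbb R,\ s>0).\tag{3}$$
Put $\zeta'=8\sqrt d\,\zeta\le R/(250\kappa d)$. The first lemma is a backward error estimate of a standard kind.

**Lemma B.1.** *Let $S$ be symmetric, and suppose that the Lanczos process uses images $a_j$ with $\|a_j-Sv_j\|\le\zeta$. Then its space equals $\{p(S')v_1:\deg p<k\}$ for a symmetric $S'$ with $\|S'-S\|\le\zeta'$.*

*Proof.* Let $Q$ have columns $v_j$, let $E$ have columns $a_j-Sv_j$, and put $F=Q^\top E$. Define a strictly upper triangular matrix $U$ by $U_{ij}=F_{ji}-F_{ij}$ for $i<j$, and let $E'=E+QU$. Then $Q^\top E'$ is symmetric and $\|E'\|_F\le(1+\sqrt2)\sqrt d\,\zeta$. Set
$$S'=S+E'Q^\top+QE'^\top-Q(Q^\top E')Q^\top.$$
This matrix is symmetric, $\|S'-S\|\le3\|E'\|\le\zeta'$, and $S'Q=SQ+E'$. Thus $S'v_j\in a_j+\mathrm{span}(v_1,\dots,v_j)$. The exact process for $S'$ therefore produces the same vectors and stops at the same time. $\square$

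Write $\widetilde D(z)=\langle Gn+Bz,z\rangle$ and $\beta=\max\{0,-\lambda_{\min}(B)\}$.

**Lemma B.2.** *Condition on a probe with $G\ge\gamma$. Suppose that $L\ge1$, $1\le\Lambda\le13\kappa$, and*
$$I\preceq M\preceq\Lambda I,\qquad -LM\preceq B\preceq LM,\qquad M\preceq B+(7+2\beta)I.\tag{4}$$
*Suppose that $\mathcal L$ contains a pair $(M,\sigma)$ with $G\sigma\in[\frac18,\frac14]$ and a pair $(M,\sigma)$ with $G\sigma\in[1,2]$, and that $k\ge C\sqrt L\log(2d\Lambda)$. With probability at least $1-R$, there is $z\in V$ with $\|z\|\le R$ such that one of the following holds:*

*(a) $\widetilde D(z)\le-R^2/8$;*

*(b) $\beta<1/2$ and $\|Gn+Bz\|\le3R$.*

*Proof.* For a shift $\sigma$, put $\mu=G\sigma$ and $S=M^{-1/2}(B+\mu I)M^{-1/2}$. Multiplying a map by $G$ does not change its Lanczos spaces. By Theorem 3.1(i), Lemma B.1 therefore applies to $S$. The resulting matrix satisfies $\|S'\|\le L':=L+3$. Below, $\mathsf T_j$ denotes the Chebyshev polynomial of degree $j$.

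*Case 1: $\beta\ge1/2$.* Use $\mu\in[\frac18,\frac14]$ and the start $v=\xi'/\|\xi'\|$. A unit bottom eigenvector $u_0$ of $B$ satisfies $u_0^\top(B+\mu I)u_0\le-\beta/2$ and $u_0^\top Mu_0\le7+\beta\le15\beta$. So $S$ has a unit eigenvector $u$ with eigenvalue $\lambda\le-1/30$. It is determined before $\xi'$ is drawn, and (3) gives $|\langle u,v\rangle|\ge R/(2d)$ with probability at least $1-R$. Assume this event.

Let $\Pi$ be the spectral projection of $S'$ for $(-1/60,\infty)$. Then $\|\Pi u\|\le60\|(S'-\lambda I)u\|\le60\zeta'$, so
$$\|(I-\Pi)v\|\ge|\langle u,v\rangle|-60\zeta'\ge R/(4d).$$

Put $t_0=-1/120$ and $\omega=\sqrt{(t-t_0)/(2L')}$. Then $p(t)=\mathsf T_{2k-1}(\omega)/\omega$ is a real polynomial in $t$ of degree $k-1$. The quantity $(t-t_0)p(t)^2$ is at most $2L'$ on $[t_0,L']$, and it equals $-2L'\sinh^2((2k-1)\operatorname{arsinh}|\omega|)$ for $t<t_0$. Hence $w=p(S')v$ satisfies
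$$w^\top(S'-t_0I)w\le2L'\Big[1-\frac{R^2}{16d^2}\sinh^2\Big((2k-1)\operatorname{arsinh}\frac1{\sqrt{240L'}}\Big)\Big]<0$$
by the choice of $k$. Since $\zeta'<1/120$, we get $w^\top Sw<0$.

Let $z$ be a multiple of $M^{-1/2}w$ with $\|z\|=R$ and $\langle n,z\rangle\le0$. Then $\widetilde D(z)\le z^\top Bz<-\mu R^2$, which gives (a).

*Case 2: $\beta<1/2$.* Use $\mu\in[1,2]$ and the start $b=GM^{-1/2}n$. Here $B+\mu I\succeq I/2$, so $M\preceq B+8I\preceq15(B+\mu I)$. Thus $S\succeq I/15$ and $S'\succeq I/16$.

Take the least $j$ with $(2j+1)^2\ge32L'$, let $i=\lceil\log_2(4\Lambda)\rceil$, and set
$$q(t)=\Big(\frac{L'\,\mathsf T_{2j+1}(\sqrt{t/L'})^2}{(2j+1)^2\,t}\Big)^i.$$
This is a polynomial of degree $2ij\le k$ with $q(0)=1$. On $[1/16,L']$, the expression in parentheses lies between $0$ and $1/(32t)\le1/2$. Hence $0\le tq(t)/(1-q(t))\le2^{-i}$ there.

The vector $w=-S'^{-1}(I-q(S'))b$ lies in the Lanczos space, and $\|b+S'w\|=\|q(S')b\|\le2^{-i}\|w\|$. For $z=M^{-1/2}w$, it follows that
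$$\|Gn+(B+\mu I)z\|\le\Lambda(2^{-i}+\zeta')\|z\|\le\|z\|/2.\tag{5}$$

If $\|z\|\le R$, then (b) holds. Otherwise put $\theta=R/\|z\|<1$ and $a=z^\top(B+(\mu-\frac12)I)z\ge0$. By (5), $\langle Gn,z\rangle\le-a$. Therefore
$$\widetilde D(\theta z)\le-\theta a+\theta^2a-(\mu-\tfrac12)R^2\le-R^2/2,$$
and (a) holds for $\theta z$. $\square$

## Appendix C. Proof of Theorems 3.2 and 3.3

Both candidates satisfy $\|z\|\le R$ and $\langle n,z\rangle\le0$. For $z_1$, the second inequality follows by comparing $z_1$ with $-z_1$.

**Lemma C.1.** *Let $\|z\|\le R$ and $\langle n,z\rangle\le0$. Then $\mathrm{Move}(z)$ increases $f$ by at most $R^3$. If $D(z)\le-bR^2$ with $b\ge1/64$, it decreases $f$ by at least $bR^2/4$.*

*Proof.* We have $\|\nabla f(x)-Gn\|\le\nu+\kappa r\le2R^3$. Expansion at $x'$ gives, for every $\|z\|\le R$,
$$\|\nabla f(x+z)-Gn-Hz\|\le\nu+\kappa r+(R+r)^2/2\le R^2.\tag{6}$$
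The trapezoid rule for the derivative of $t\mapsto f(x+tz)$ yields
$$f(x+z)-f(x)\le R^4+\tfrac12\langle\nabla f(x+z),z\rangle+R^3/12.\tag{7}$$
If the move is accepted, then $\langle\nabla f(x+z),z\rangle\le\nu R$ by (1). This proves the first claim.

If $D(z)\le-bR^2$, then (6) gives $\langle\nabla f(x+z),z\rangle\le-bR^2+R^3<-\nu R$. By (1) the move is accepted, and the right side of (7) is at most $-bR^2/2+R^3\le-bR^2/4$. $\square$

There are at most $2T$ moves. By induction, every iterate satisfies $f-f^\star\le N+2TR^3\le N+T$, and hence $\|\nabla f\|\le\sqrt{2\kappa(N+T)}$. The queries made from an iterate lie within distance $1$ of it, so their gradients have norm at most $\Gamma$. This justifies (1) at each step of the induction, and it shows that $G\le\Gamma$.

Call a candidate *good* if $D(z)\le-R^2/64$. Call a probe *failed* if $G<\gamma$ and $\|\nabla^2f(x)\|\ge1/4$.

**Lemma C.2.** *Given the past, a probe fails with probability at most $R$.*

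*Proof.* Let $\nabla^2f(x)u=\lambda u$ with $\|u\|=1$ and $|\lambda|\ge1/4$. If $G<\gamma=r^2$, Taylor's formula gives $|\langle u,\nabla f(x)\rangle+\lambda\langle u,\xi\rangle|\le3r^2/2$. By (3) with $s=6r^2$, this has probability at most $12rd\le R$. $\square$

Call a round *prepared* if the hypotheses of Lemma B.2 hold whenever $G\ge\gamma$ and $|e|\le1/64$.

**Lemma C.3.** *Given the past, with probability at least $1-2R$, a prepared round records an SOSP or has a good candidate.*

*Proof.* Exclude a failed probe and the exceptional event of Lemma B.2.

If $G<\gamma$, then $\|\nabla^2f(x)\|<1/4$ and $\|\nabla f(x)\|\le\gamma+\kappa r$. Every point within distance $R$ of $x$ is then an SOSP, including the record.

If $G\ge\gamma$ and $|e|>1/64$, then $z_0$ is good by Theorem 3.1(ii).

In the remaining case Lemma B.2 applies. By Theorem 3.1(i),
$$\|GA_Vz-Bz\|\le\sqrt d\,\zeta\|z\|\le R\|z\|\qquad(z\in V).$$
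Under (a), the minimality of $z_1$ gives
$$D(z_1)\le-R^2/8+2R^3+R^2/64\le-R^2/64,$$
so $z_1$ is good. Under (b), the minimality of $y$ gives $\|Gn+By\|\le3R+2R^2$, so $\|\nabla f(x+y)\|\le4R$ by (6). Moreover,
$$\lambda_{\min}(\nabla^2f(x+y))\ge-\tfrac12-\tfrac1{64}-R-r\ge-1.$$
Thus the record is an SOSP. $\square$

**The rounds of PDD are prepared.** If $|e|\le1/64$, then (4) holds with $M=I$, $\Lambda=1$ and $L=2\kappa$. For $M=I$, orthogonalization removes the term $\sigma v_j$. So the Lanczos spaces for the pair $(I,0)$ are also those for $(I,\sigma)$, for every $\sigma$.

**The epochs of LPDD.** We mark the quantities of the first probe of an epoch with a bar. Call the epoch *failed* if that probe fails, and *steep* if $\bar G\ge\gamma$ and $|\bar e|>m$. By Theorem 3.1(ii) and Lemma C.1, the first move of a steep epoch decreases $f$ by at least $mR^2/4$.

**Lemma C.4.** *If an epoch is neither failed nor steep, all its rounds are prepared.*

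*Proof.* Consider a round with $G\ge\gamma$ and $|e|\le1/64$. Since $G\in[\gamma,\Gamma]$, the set $\mathcal D$ contains both required shifts. We verify (4) with $L=2m$ and $\Lambda=13\kappa$, for which the chosen $k$ is large enough. The two probe points are at most $(m+1)R$ apart.

If $\bar G<\gamma$, then $\|\bar H\|\le1/4+r$. Hence $\|B\|\le2m$, and $M=I$ works.

Otherwise put $K=\bar G\bar A$. By Theorem 3.1(i),
$$\|K-B\|\le\sqrt d\,\zeta+|\bar e|+(m+1)R+|e|\le2m.$$
Choose $s\in\mathcal D\cap[\bar G/(2m),\bar G/m]$ and $M=I+s|\bar A|$. Then $\pm B\preceq|K|+2mI\preceq2mM$. Since $K\succeq-(\beta+2m)I$,
$$|K|\preceq K+2(\beta+2m)I\preceq B+(2\beta+6m)I.$$
As $B+2\beta I\succeq0$, we conclude that
$$M\preceq I+|K|/m\preceq B+(7+2\beta)I\preceq13\kappa I.\qquad\square$$

**Success probability.** Let $X$ be the number of rounds in which the coin selects a good candidate. Let $Y$ be the number of rounds in steep epochs, with $Y=0$ for PDD. Summing Lemma C.1 over all moves gives
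$$(X+Y)R^2/256\le N+2TR^3.$$
Choose $C$ so that $T\ge25600N/R^2$. Then $X+Y\le T/50$ on every run.

The coin is fair, so the expected number of rounds with a good candidate is at most $2\,\mathbb EX$. By Lemmas C.2–C.4, the expected number of records that are not SOSPs is at most
$$RT+\mathbb EY+2RT+2\,\mathbb EX\le T/10.$$
This proves the claim about a uniformly chosen record for both algorithms.

In PDD, each round records an SOSP or selects a good candidate with conditional probability at least $(1-2R)/2\ge0.49$. By the Azuma–Hoeffding inequality, at least $T/4$ rounds do so, except with probability $e^{-T/10}\le\delta$. Since $X\le T/50$, at least $T/5$ records are then SOSPs.

**Query count.** A round costs $O(\log(2\kappa d)+k\cdot\#\mathcal L)$ queries. For PDD, this is $O(\sqrt\kappa\log2d)$. For LPDD, it is $O(\sqrt m\,\chi^3)$, and each epoch costs a further $O(d+\chi)$. Since $T=O(N+m)$, the total for LPDD is $O((d+d^{1/3}N)\chi^3)$. $\square$

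## Appendix D. Proof of Theorem 3.4

Take $\delta=1/10$ in PDD. For both algorithms, $\log(d/\eta)=O(\chi)$. It therefore suffices to simulate an $\eta$-accurate direction with $O(d\log(d/\eta))$ comparisons. The construction is essentially that of Zhang and Li (2024), and we include it for completeness.

Let $g=\nabla f(x)$ with $\|g\|\ge\eta$, and put $\theta=\eta^2/(8d^2)$. For $\|v\|\le3$, comparing $x$ with $x+\frac{2\theta}{9\kappa}v$ certifies either $\langle g,v\rangle\ge-\theta$ or $\langle g,v\rangle\le\theta$.

Scan the $2d$ signed coordinate vectors. Replace the current vector $w$ by the next one, $w'$, when the test certifies $\langle g,w'-w\rangle\ge-\theta$. At the end,
$$a:=\langle g,w\rangle\ge\|g\|_\infty-2d\theta\ge\|g\|_\infty/2\ge\eta/(2\sqrt d).$$
Thus $g_i/a\in[-2,2]$ for every $i$.

For each coordinate vector $\mathbf e_i$, bisect $t\in[-2,2]$ with the tests $v=\mathbf e_i-tw$, down to length $\eta/(4\sqrt d)$. The number $g_i/a$ stays within $\theta/a$ of the current interval. So a point $t_i$ of the last interval satisfies $|t_i-g_i/a|\le\eta/(2\sqrt d)$.

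Hence $\|(t_i)_i-g/a\|\le\eta/2$, while $\|g/a\|\ge1$. Normalizing $(t_i)_i$ gives the direction to accuracy $\eta$. If $\|g\|<\eta$, any unit vector is a valid answer, and we return $\mathbf e_1$ should $(t_i)_i$ vanish.

Finally, $\varphi\circ f$ and $f$ have the same comparisons. $\square$

## Appendix E. Proof of Theorem 3.5

In normalized units, the assumption on $\Delta$ reads $N\ge\kappa^3$. For a small absolute constant $a>0$, set
$$j=\lfloor1/(3\delta)\rfloor-1\ge1/(9\delta),\qquad W=N/4,\qquad \kappa'=a\kappa/j.$$
Since $\delta\ge C/\kappa$ with $C$ large in terms of $a$, Theorem 2.3 applies to $\mathcal F(\kappa',\frac12,jW)$ at accuracy $1$. Its lower bound has order $jW\sqrt{\kappa'}$, which is of order $N\sqrt{\kappa/\delta}$.

A direction or a comparison can be simulated with at most two first-order queries, where we return $\mathbf e_1$ as the direction at a critical point. So if an algorithm makes fewer than $cN\sqrt{\kappa/\delta}$ queries, there is $f\in\mathcal F(\kappa',\frac12,jW)$ on which its output $\hat x$ satisfies $\mathbb P(\|\nabla f(\hat x)\|>1)>1/3$. We may assume $f^\star=0$.

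One of the $j+1$ intervals $[0,W],\dots,[(j-1)W,jW],[jW,\infty)$, say $\mathcal I$, satisfies
$$\mathbb P\big(\|\nabla f(\hat x)\|>1,\ f(\hat x)\in\mathcal I\big)>\frac1{3(j+1)}\ge\delta.\tag{8}$$
Choose a smooth $\varphi$ with the following properties, where $C_0$ is an absolute constant:

- $\varphi(0)=0$ and $1/j\le\varphi'\le1$;
- $\varphi'=1$ on $\mathcal I$, and $\varphi'=1/j$ at distance at least $W$ from $\mathcal I$;
- $|\varphi''|\le C_0/W$ and $|\varphi'''|\le C_0/W^2$.

Let $F=\varphi\circ f$. Then $F\ge0$ and $F(x_0)\le\varphi(jW)\le4W=N$.

The derivatives $\varphi''$ and $\varphi'''$ vanish above $2jW$. Where $f\le2jW$, we have $\|\nabla f\|^2\le2\kappa'f\le a\kappa N$. From $\nabla^2F=\varphi'\nabla^2f+\varphi''\nabla f\nabla f^\top$, we get
$$\|\nabla^2F\|\le a\kappa+4C_0a\kappa\le\kappa$$
for small $a$. Differentiating along a segment shows that the Lipschitz constant of $\nabla^2F$ is at most
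$$\frac12+\frac{3C_0\kappa'\sqrt{a\kappa N}}W+\frac{C_0(a\kappa N)^{3/2}}{W^2}\le\frac12+28C_0a^{3/2}\sqrt{\frac{\kappa^3}N}\le1,$$
again for small $a$. Thus $F\in\mathcal F(\kappa,1,N)$.

The functions $F$ and $f$ have the same directions and comparisons, so $\hat x$ has the same law for both. Since $\nabla F=\nabla f$ wherever $f\in\mathcal I$, (8) shows that the algorithm fails on $F$ with probability greater than $\delta$. $\square$
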